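\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Information Gain in Tree-Structured Parameter Spaces:\\ A Short Proof from Taylor's Formula and Hadamard's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Regret guarantees in Bayesian optimization (BO) depend on bounds for the maximum information gain. For their additive tree-structured covariance function, Ma and Blaschko gave such bounds in which the exponents involve only the largest dimension at a single vertex. We give a short, self-contained proof of their result. The Gram matrix is an average over plane waves, and every plane wave of low frequency is close to a polynomial on the whole domain. Hadamard's inequality then bounds the information gain by a count of monomials plus one tail probability. The same inequality handles the tree, the lengthscales, the squared exponential kernel and the Mat\'ern kernel. No eigenvalue estimate, discretization or function-space theory is needed, and the resulting bounds are stronger than the original ones.
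\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{W}{hen} each evaluation of an objective is costly, one wants to know how many evaluations an optimizer will need. For BO with a Gaussian process (GP) model, the answer is usually expressed through the \textit{maximum information gain} $\gamma_t$ of $t$ observations \cite{srinivas}. Bounding $\gamma_t$ is the part of the analysis that depends on the covariance function.

Ma and Blaschko \cite{ma} study parameter spaces in which categorical choices select a path in a tree, and only the continuous variables on that path are active. They model the objective with an \textit{additive tree-structured} (Add-Tree) covariance function. Let $d$ be the total dimension, $M$ the height of the tree, and $m$ the largest dimension at one vertex (their $\tilde d$). Suppose that at step $t$ all lengthscales are divided by $g(t)\ge1$. Their main theoretical result \cite[Prop.~10]{ma} is
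\begin{align}
\gamma_t&=\OO\big(d\,m^{m}\,g(t)^{2m}(\log t)^{m+1}\big)
&&\text{for squared exponential kernels,}\label{eq:mb-se}\\
\gamma_t&=\OO\Big(M^2 g(t)^{2\nu+m}\,t^{\frac{m(m+1)}{2\nu+m(m+1)}}\log t\Big)
&&\text{for Mat\'ern kernels of smoothness }\nu.\label{eq:mb-mat}
\end{align}
They deduce regret bounds from it by substitution \cite[Prop.~11]{ma}.

This paper derives both \eqref{eq:mb-se} and \eqref{eq:mb-mat} from one elementary inequality, Lemma~\ref{lem:key}. The only fact about the two kernels that we quote is the formula for their Fourier transforms. The proof lowers the power of $g(t)$ in both bounds to at most $m$, and it lowers the power of $t$ in \eqref{eq:mb-mat} to $m/(2\nu+m)$.

After reviewing earlier proofs, we fix notation in Section~\ref{sec:problem} and write the Add-Tree covariance function in Fourier form in Section~\ref{sec:kernel}. Section~\ref{sec:results} states the results and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs.

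\subsection{Related Work}

\subsubsection{Bounds through Operator Spectra}

Srinivas et al.\ \cite{srinivas} discretize the domain, use submodularity to pass to a greedy design, and compare the eigenvalues of a Gram matrix with those of an integral operator. The decay of the latter is taken from \cite{seeger}. Berkenkamp et al.\ \cite{berkenkamp} follow the lengthscales through this argument, and \cite{ma} extends it to trees by applying Weyl's inequality across levels. One can instead reduce to a single vertex by subadditivity of the information gain, as for sums of kernels in \cite{krause}. That leaves the main difficulty, which is the bound for one kernel.

Vakili et al.\ \cite{vakili} split a kernel into a part of finite rank and a part with small diagonal. Inequality \eqref{eq:hadamard} below is a form of their principle. Their splitting assumes uniformly bounded Mercer eigenfunctions, which according to \cite{janz} has not been verified for either kernel considered here. Iwazaki \cite{iwazaki} avoids the assumption by working on a sphere.

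\subsubsection{Bounds through Approximation}

Janz, Akhavan and Tsybakov \cite{janz} determine the exact order of $\gamma_t$ for a single kernel of either type. For Mat\'ern kernels they embed the reproducing kernel Hilbert space (RKHS) in a Sobolev or H\"older space and invoke sampling inequalities on a grid. For squared exponential kernels they use Chebyshev expansions of an entire extension. We claim no improvement on their rates in $t$.

The closest argument we know is that of Maran and Szepesv\'ari \cite[App.~C.1]{maran}, who build on \cite[Remark~3]{janz}. On a small cube, they discard the high frequencies of a Mat\'ern kernel, expand the remaining exponentials to order $\lfloor\nu\rfloor$, and integrate the remainder against the spectral density. We also cut off frequencies and expand, but we keep the domain whole and let the degree grow. The remainder is then exponentially small for all retained frequencies. There is no partition to choose and no remainder to integrate, and smoothness enters only through a tail probability. This is why one argument covers both kernels.

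The ingredients themselves are old. Polynomial approximation of bandlimited functions is used to bound statistical dimension in \cite[App.~D]{avron}, and the view of a kernel as an average over random plane waves is that of \cite{rahimi}.

\section{Problem Formulation}
\label{sec:problem}

Bold letters denote vectors and matrices, $\bm z^*$ is the conjugate transpose, $\norm{\cdot}$ is the Euclidean norm, and $\preceq$ is the positive semi-definite order.

\begin{definition}[Tree-structured parameter space \cite{ma}]
Let $\mathcal T$ be a finite rooted tree in which each vertex $v\in V$ carries a variable ranging over a bounded subset of $\mathbb R^{m_v}$. A point $\bm x\in\mathcal X$ consists of a root-to-leaf path $l(\bm x)$ and a value $\bm x|_v$ for each $v\in l(\bm x)$.
\end{definition}

We write $N=|V|$ and $m=\max_v m_v$. A vertex with no continuous variable contributes nothing below and is left out of $V$, so $N\le d$.

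\begin{definition}[Maximum information gain]
For a covariance function $k$ on $\mathcal X$ and a noise variance $\sigma^2>0$,
\[
\gamma_t=\sup_{\bm x_1,\dots,\bm x_t\in\mathcal X}\ \tfrac12\log\det(\bm I+\sigma^{-2}\bm K),
\qquad \bm K=[k(\bm x_j,\bm x_{j'})]_{j,j'=1}^t .
\]
Repeated points are allowed.
\end{definition}

\section{The Add-Tree Covariance Function}
\label{sec:kernel}

We measure each coordinate in units of its initial lengthscale, and fix $\rho\ge1$ such that $\norm{\bm x|_v}\le\rho$ for all $\bm x\in\mathcal X$ and $v\in l(\bm x)$. In these units the kernel at $v$ is
\[
k_v(\bm h)=\E\, e^{i\bm\omega_v\cdot\bm h},
\]
where $\bm h$ is the difference of the two inputs and $\bm\omega_v$ is a random vector in $\mathbb R^{m_v}$. By \cite[Sec.~4.2.1]{rasmussen}, the density of $\bm\omega_v$ is
\begin{equation}\label{eq:density}
p_v(\bm\omega)\propto e^{-\norm{\bm\omega}^2/2}\quad\text{(squared exponential)},\qquad
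p_v(\bm\omega)\propto(2\nu+\norm{\bm\omega}^2)^{-\nu-m_v/2}\quad\text{(Mat\'ern)}.
\end{equation}

\begin{definition}[Add-Tree covariance function \cite{ma}]
With all lengthscales divided by $g\ge1$, the Add-Tree covariance function is
\[
k^{g}(\bm x,\bm x')=\sum_{v\in l(\bm x)\cap l(\bm x')}k_v\big(g(\bm x|_v-\bm x'|_v)\big).
\]
\end{definition}

Given $\bm x_1,\dots,\bm x_t$, let $\bm z_v\in\mathbb C^t$ have $j$-th entry $\exp(ig\,\bm\omega_v\cdot\bm x_j|_v)$ if $v\in l(\bm x_j)$, and $0$ otherwise. Comparing entries shows that the Gram matrix of $k^g$ is
\begin{equation}\label{eq:gram}
\bm K=\sum_{v\in V}\E\,\bm z_v\bm z_v^*,\qquad\text{where }\norm{\bm z_v}^2\le t .
\end{equation}
The shape of the tree plays no further part in the bound on $\gamma_t$.

\section{Theoretical Results}
\label{sec:results}

\subsection{Bounds on the Information Gain}

The argument has two steps. First, we approximate the vectors $\bm z_v$ by polynomials of degree less than $n$. This gives the following inequality, which holds for any distributions of the $\bm\omega_v$.

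\begin{lemma}\label{lem:key}
For every integer $n\ge1$ and every $T\ge t/\sigma^2$, the maximum information gain of $k^g$ satisfies
\[
2\gamma_t\le N\big(n^m\log(1+T)+T\varepsilon_n\big),
\qquad
\varepsilon_n=e^{-2n}+\max_{v\in V}\PP\Big(\norm{\bm\omega_v}>\frac{n}{8\rho g}\Big).
\]
\end{lemma}

Second, we choose $n$ for each density in \eqref{eq:density}. This gives the main result.

\begin{proposition}\label{prop:main}
Let $g\ge1$ and $T\ge\max\{3,t/\sigma^2\}$.
\begin{itemize}
\item If the $k_v$ are squared exponential kernels, then
\begin{equation}\label{eq:se}
\gamma_t\le 2N\,(25\rho\sqrt m\,g)^m(\log T)^{m+1}.
\end{equation}
\item If the $k_v$ are Mat\'ern kernels of smoothness $\nu>0$, then
\begin{equation}\label{eq:mat}
\gamma_t\le CN\,(g^{2\nu}T)^{\frac{m}{2\nu+m}}\log T,
\end{equation}
where $C$ depends only on $\nu$, $m$ and $\rho$.
\end{itemize}
In particular, \eqref{eq:mb-se} and \eqref{eq:mb-mat} hold for every schedule $g(t)\ge1$ as $t\to\infty$. The constant in \eqref{eq:mb-se} depends only on $\rho$ and $\sigma$. The constant in \eqref{eq:mb-mat} depends only on $\nu$, $m$, $\rho$ and $\sigma$.
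\end{proposition}

\begin{remark}
With these constants, \eqref{eq:mb-se} holds for all $t\ge2$, and \eqref{eq:mb-mat} holds once $t$ exceeds a fixed power of $N$. Some dependence on the tree, in this threshold or in the constant, is unavoidable. Take a root with $t$ leaves, so that $M=2$, and place one observation on each path. Then $\bm K\succeq\bm I$, and hence $\gamma_t\ge\frac t2\log(1+\sigma^{-2})$.
\end{remark}

\subsection{Bounds on the Cumulative Regret}

In \cite{ma}, regret bounds are obtained by inserting \eqref{eq:mb-se} and \eqref{eq:mb-mat} into \cite[Thm.~1]{berkenkamp}. Proposition~\ref{prop:main} can be inserted in the same way. That theorem is stated for stationary kernels, however, and $k^g$ is not stationary, so we also give a direct derivation.

Let the vertex domains be compact, and let every path carry a continuous variable. Let $f(\bm x)=\sum_{v\in l(\bm x)}f_v(\bm x|_v)$, where each $f_v$ lies in the RKHS of the kernel at $v$ for some unknown lengthscales. Evaluations of $f$ have conditionally $\sigma$-sub-Gaussian noise. Fix positive nondecreasing sequences $g(s)\ge1$ and $B_s$ with $g(s)\to\infty$ and $B_s/g(s)^{m/2}\to\infty$.

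At step $s$, let $\mu_s$, $\sigma_s^2$ and $I_s$ be the posterior mean, posterior variance and information gain computed from the first $s-1$ observations with the kernel $k^{g(s)}$. The adaptive GP-UCB rule \cite{berkenkamp} chooses $\bm x_s$ to maximize $\mu_s+\beta_s^{1/2}\sigma_s$, where
\[
\beta_s^{1/2}=B_s+a\sqrt{I_s+1+\log(1/\delta)} .
\]
Its cumulative regret is $R_t=\sum_{s\le t}(\max f-f(\bm x_s))$.

\begin{proposition}\label{prop:regret}
Fix $a\ge4$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:regret}
R_t=\OO\big(B_t\sqrt{t\,\Gamma_t}+\Gamma_t\sqrt t\,\big),\qquad
\Gamma_t=\begin{cases}
g(t)^m(\log t)^{m+1}&\text{(squared exponential)},\\
g(t)^m\,t^{\frac m{2\nu+m}}\log t&\text{(Mat\'ern)}.
\end{cases}
\end{equation}
Here $t\to\infty$ with all other data fixed.
\end{proposition}

The bounds of \cite[Prop.~11]{ma} are \eqref{eq:regret} with $B_t=Mb(t)g(t)^mB_0$, for an increasing unbounded $b$, and with $\Gamma_t$ replaced by the expression in \eqref{eq:mb-se} or \eqref{eq:mb-mat}. In both cases $\Gamma_t$ is of strictly smaller order than that expression. Three details of this comparison should be noted.
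\begin{itemize}
\item The schedule for $B_t$ quoted in \cite{ma} contains $g(t)^d$, whereas the stated regret bounds correspond to $g(t)^m$. Proposition~\ref{prop:regret} allows either schedule.
\item With $\tau=2\nu m/(2\nu+m(m+1))$, the power of $t$ in \eqref{eq:mb-mat} is $1-\tau/m$. We read the exponent $1-\tau m$ in \cite[Prop.~11]{ma} as a misprint for this. As printed, it would force $R_t\to0$ when $m=2$, $\nu>3$, and $b$ and $g$ grow slowly.
\item Both \cite{ma} and \cite{berkenkamp} take $a=4\sigma$. Our direct derivation covers this value when $\sigma\ge1$. For smaller $\sigma$ it needs the larger constant $a=4$.
\end{itemize}
None of these points affects Proposition~\ref{prop:main}.

\section{Conclusion}
\label{sec:conclusion}

We have bounded the information gain of the Add-Tree covariance function by counting monomials. Each vertex contributes at most $n^m$ of them, and no monomial mixes the variables of two vertices. This explains why the bounds are linear in the size of the tree and exponential only in $m$. The kernel and its lengthscales matter only through the degree $n$ needed to capture most of the frequencies.

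\begin{thebibliography}{99}

\bibitem{srinivas}
N.~Srinivas, A.~Krause, S.~M. Kakade, and M.~W. Seeger, ``Information-theoretic regret bounds for Gaussian process optimization in the bandit setting,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~5, 2012.

\bibitem{ma}
X.~Ma and M.~B. Blaschko, ``Additive tree-structured conditional parameter spaces in Bayesian optimization: A novel covariance function and a fast implementation,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, doi:10.1109/TPAMI.2020.3026019; arXiv:2010.03171, 2020.

\bibitem{seeger}
M.~W. Seeger, S.~M. Kakade, and D.~P. Foster, ``Information consistency of nonparametric Gaussian process methods,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~5, 2008.

\bibitem{berkenkamp}
F.~Berkenkamp, A.~P. Schoellig, and A.~Krause, ``No-regret Bayesian optimization with unknown hyperparameters,'' \emph{J. Mach. Learn. Res.}, vol.~20, 2019.

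\bibitem{krause}
A.~Krause and C.~S. Ong, ``Contextual Gaussian process bandit optimization,'' in \emph{NeurIPS}, 2011.

\bibitem{vakili}
S.~Vakili, K.~Khezeli, and V.~Picheny, ``On information gain and regret bounds in Gaussian process bandits,'' in \emph{AISTATS}, 2021.

\bibitem{janz}
D.~Janz, A.~Akhavan, and A.~B. Tsybakov, ``Maximum effective dimension and information gain,'' arXiv:2608.24450, 2026.

\bibitem{iwazaki}
S.~Iwazaki, ``Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization,'' in \emph{NeurIPS}, 2025.

\bibitem{maran}
D.~Maran and C.~Szepesv\'ari, ``Sharper guarantees for misspecified kernelized bandit optimization,'' arXiv:2605.05967, 2026.

\bibitem{avron}
H.~Avron, M.~Kapralov, C.~Musco, C.~Musco, A.~Velingker, and A.~Zandieh, ``A universal sampling method for reconstructing signals with simple Fourier transforms,'' arXiv:1812.08723, 2018.

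\bibitem{rahimi}
A.~Rahimi and B.~Recht, ``Random features for large-scale kernel machines,'' in \emph{NeurIPS}, 2007.

\bibitem{rasmussen}
C.~E. Rasmussen and C.~K.~I. Williams, \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.

\bibitem{bull}
A.~D. Bull, ``Convergence rates of efficient global optimization algorithms,'' \emph{J. Mach. Learn. Res.}, vol.~12, 2011.

\bibitem{abbasi}
Y.~Abbasi-Yadkori, ``Online learning for linearly parametrized control problems,'' Ph.D. thesis, University of Alberta, 2012.

\bibitem{durand}
A.~Durand, O.-A. Maillard, and J.~Pineau, ``Streaming kernel regression with provably adaptive mean, variance, and regularization,'' \emph{J. Mach. Learn. Res.}, vol.~19, 2018.

\bibitem{aronszajn}
N.~Aronszajn, ``Theory of reproducing kernels,'' \emph{Trans. Amer. Math. Soc.}, vol.~68, 1950.

\end{thebibliography}

\appendices

\section{Proof of the Main Result}

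\begin{IEEEproof}[Proof of Lemma~\ref{lem:key}]
Fix $\bm x_1,\dots,\bm x_t$. For a vertex $v$ and a complex polynomial $P$ of degree less than $n$ in $m_v$ variables, form the vector whose $j$-th entry is $P(\bm x_j|_v)$ if $v\in l(\bm x_j)$, and $0$ otherwise. Let $W\subseteq\mathbb C^t$ be the span of all such vectors. Counting monomials gives $\dim W\le D:=Nn^m$.

For real $\phi$ with $|\phi|\le n/8$, Taylor's formula and $n!\ge(n/e)^n$ give
\[
\Big|e^{i\phi}-\sum_{q<n}\frac{(i\phi)^q}{q!}\Big|\le\frac{|\phi|^n}{n!}\le\Big(\frac e8\Big)^n\le e^{-n}.
\]
If $\norm{\bm\omega_v}\le n/(8\rho g)$, this applies to every phase $\phi=g\,\bm\omega_v\cdot\bm x_j|_v$, so $\dist(\bm z_v,W)^2\le te^{-2n}$. Otherwise we use $\dist(\bm z_v,W)^2\le\norm{\bm z_v}^2\le t$. Therefore
\begin{equation}\label{eq:dist}
\E\dist(\bm z_v,W)^2\le t\varepsilon_n .
\end{equation}

Extend an orthonormal basis of $W$ to an orthonormal basis $\bm u_1,\dots,\bm u_t$ of $\mathbb C^t$. By \eqref{eq:gram}, the diagonal entries of $\sigma^{-2}\bm K$ in this basis are
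\[
c_j=\sigma^{-2}\sum_{v\in V}\E\,|\bm u_j^*\bm z_v|^2 .
\]
Their total is at most $NT\le DT$. Those with $j>\dim W$ sum to $\sigma^{-2}\sum_v\E\dist(\bm z_v,W)^2$, which is at most $NT\varepsilon_n$ by \eqref{eq:dist}. Hadamard's inequality says that the determinant of a positive definite matrix is at most the product of its diagonal entries. Hence
\begin{equation}\label{eq:hadamard}
\log\det(\bm I+\sigma^{-2}\bm K)
\le\sum_{j\le\dim W}\log(1+c_j)+\sum_{j>\dim W}c_j
\le D\log(1+T)+NT\varepsilon_n .
\end{equation}
In the last step we padded the first sum with zeros to $D$ terms and used the concavity of the logarithm.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:main}]
Put $L=\log T$. Since $T\ge3$, we have $L\ge1$ and $\log(1+T)\le2L$.

\emph{Squared exponential kernels.} Here $\E\,e^{\norm{\bm\omega_v}^2/4}=2^{m_v/2}\le e^m$, so Markov's inequality gives
\[
\PP\big(\norm{\bm\omega_v}>3\sqrt m\,L\big)\le e^{m-2mL^2}\le e^{-L}=1/T .
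\]
Take $n=\lceil24\rho\sqrt m\,gL\rceil\le25\rho\sqrt m\,gL$. Then $T\varepsilon_n\le2$, and Lemma~\ref{lem:key} gives $\gamma_t\le N(n^mL+1)\le2Nn^mL$. This proves \eqref{eq:se}.

\emph{Mat\'ern kernels.} Let $C$ denote constants that depend only on $\nu$, $m$ and $\rho$. Since $p_v(\bm\omega)\le C\norm{\bm\omega}^{-2\nu-m_v}$, polar coordinates give $\PP(\norm{\bm\omega_v}>r)\le Cr^{-2\nu}$ for all $r>0$. Also $e^{-2n}\le Cn^{-2\nu}$, so $\varepsilon_n\le C(g/n)^{2\nu}$. Take $n=\lceil(g^{2\nu}T)^{1/(2\nu+m)}\rceil$. Then $T\varepsilon_n\le Cn^m$, and Lemma~\ref{lem:key} gives $\gamma_t\le CNn^mL$. This proves \eqref{eq:mat}.

\emph{The original form.} Set $g=g(t)$ and $T=\max\{3,t/\sigma^2\}$. The bound \eqref{eq:se} implies \eqref{eq:mb-se}, because $N\le d$, $g\ge1$, and $(25\rho/\sqrt m)^m$ is bounded in $m$. In \eqref{eq:mat}, the power of $g$ is less than $m$, and the power of $t$ is smaller than in \eqref{eq:mb-mat} by
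\[
\kappa=\frac{m(m+1)}{2\nu+m(m+1)}-\frac m{2\nu+m}>0 .
\]
So \eqref{eq:mb-mat} holds for all $t\ge2$ with $t^\kappa\ge N$.
\end{IEEEproof}

\section{Deduction of the Regret Bounds}

This appendix is not needed for Proposition~\ref{prop:main}. It combines the usual GP-UCB argument \cite{srinivas,berkenkamp} with Bull's comparison of lengthscales \cite[Lemma~4]{bull} and the following standard confidence bound.

\begin{theorem}[\cite{abbasi}; see also \cite{durand}]\label{th:conf}
Let $f$ lie in the separable RKHS of a fixed kernel $k$, and let it be observed at adaptively chosen points with conditionally $\sigma$-sub-Gaussian noise. Compute $\mu_s$, $\sigma_s$ and $I_s$ with the kernel $k$ and noise variance $\sigma^2$. With probability at least $1-\delta'$, for all $s$ and $\bm x$,
\[
|f(\bm x)-\mu_s(\bm x)|\le\Big(\norm f_k+\sqrt{2I_s+2\log(1/\delta')}\Big)\,\sigma_s(\bm x).
\]
\end{theorem}

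\begin{IEEEproof}[Proof of Proposition~\ref{prop:regret}]
Constants $C$ may now depend on all the fixed data.

\emph{Comparing lengthscales.} The vector $g\bm\omega_v$ has density $g^{-m_v}p_v(\cdot/g)$, and $p_v$ is radially decreasing. Comparing these densities in \eqref{eq:gram} gives
\begin{equation}\label{eq:dom}
k^{g}\preceq(g'/g)^m\,k^{g'}\qquad(1\le g\le g').
\end{equation}
Let $k^\circ$ be the Add-Tree covariance function with the true lengthscales. The same comparison gives $k^\circ\preceq Cg^mk^g$ once $1/g$ is below all of them. By the sum and inclusion theorems for reproducing kernels \cite{aronszajn}, $f$ lies in the RKHS of $k^\circ$, and $\norm f_{k^g}^2\le Cg^m\norm f_{k^\circ}^2$. Thus $f$ is bounded, and $\norm f_{k^{g(s)}}\le B_s$ for all large $s$.

\emph{Confidence.} For each $s\ge2$, apply Theorem~\ref{th:conf} to $k^{g(s)}$ with $\delta'=\delta/s^2$. These failure probabilities sum to less than $\delta$. Since $k^g(\bm x,\bm x)\ge1$ and $\det(\bm I+\bm A)\ge1+\tr\bm A$ for $\bm A\succeq\bm 0$, we have $2I_s\ge\log(1+(s-1)/\sigma^2)$. Hence $2I_s+2\log(s^2/\delta)\le16(I_s+\log(1/\delta))$ for all large $s$. With probability at least $1-\delta$, therefore, $|f-\mu_s|\le\beta_s^{1/2}\sigma_s$ for all $s$ beyond a deterministic index. For these $s$, the choice of $\bm x_s$ gives
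\[
\max f-f(\bm x_s)\le2\beta_s^{1/2}\sigma_s(\bm x_s).
\]

\emph{Summation.} Fix $t\ge3$ and put $\bar k=g(t)^mk^{g(t)}$. Let $\bar\sigma_s^2$ be its posterior variance given the first $s-1$ points, and let $J$ be its information gain at $\bm x_1,\dots,\bm x_t$. By \eqref{eq:dom}, $k^{g(s)}\preceq\bar k$ for all $s\le t$. This gives $I_s\le J$. It also gives $\sigma_s\le\bar\sigma_s$, because a posterior variance is the least mean squared error of a linear predictor, and each such error increases with the kernel. Since $\sigma_s^2\le N$,
\[
\sum_{s\le t}\sigma_s^2(\bm x_s)
\le C\sum_{s\le t}\log\big(1+\sigma^{-2}\sigma_s^2(\bm x_s)\big)
\le C\sum_{s\le t}\log\big(1+\sigma^{-2}\bar\sigma_s^2(\bm x_s)\big)=2CJ .
\]
The equality is the factorization of a determinant into successive Schur complements. The Cauchy--Schwarz inequality now gives
\[
R_t\le C+C\big(B_t+\sqrt{J+1}\big)\sqrt{tJ}.
\]

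Finally, $J$ is an information gain of $k^{g(t)}$ with noise variance $\sigma^2/g(t)^m$. If $g(t)^m\le t$, Proposition~\ref{prop:main} with $T=g(t)^m\max\{3,t/\sigma^2\}$ gives $J\le C\Gamma_t$, and \eqref{eq:regret} follows. If $g(t)^m>t$, then $\Gamma_t\ge t$, and \eqref{eq:regret} follows from $R_t\le2t\sup|f|$.
\end{IEEEproof}

\end{document}
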